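# Prediction error suffices to tune resmoothing for average partial effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust estimation of an average partial effect calls for a consistent estimate of the derivative of a regression function. Klyne and Shah obtain one by convolving an arbitrary fitted regression with a Gaussian kernel. Their theory uses a deterministic bandwidth, whereas their algorithm selects it by cross-validated prediction error, a criterion that never looks at derivatives. We ask when this algorithm works.

We show that, for any accurate bounded fit, the mean squared error of the resmoothed derivative is asymptotically minus the slope of the cross-validation curve. From this we obtain a characterisation. The algorithm gives a consistent derivative for every consistent bounded fit if and only if the smallest candidate bandwidth tends to zero more slowly than $\sqrt{\log n/n}$, and candidates near $h$ have relative spacing $O(1/\log(1/h))$. Finite Fisher information and one square-integrable derivative replace the Lipschitz score and second derivative assumed previously. Efficient inference follows under a product condition on the regression and score errors. The kernel matters: with any compactly supported kernel, even the exact minimiser of prediction error can give an inconsistent derivative.

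## 1. Introduction

After regressing a response $Y$ flexibly on a continuous predictor $X$ and covariates $Z$, one often wants a single number describing the role of $X$. Let $f(x,z):=\mathbb E(Y\mid X=x,Z=z)$, and let primes denote derivatives in $x$. The average partial effect $\theta:=\mathbb E f'(X,Z)$ is such a number. Its efficient influence function is

$$\psi=f'(X,Z)-\rho(X,Z)\{Y-f(X,Z)\}-\theta, \tag{1}$$

where $\rho=p'/p$ is the score of the conditional density $p(x\mid z)$ (Newey and Stoker, 1993). Double machine learning (Chernozhukov et al., 2018) based on (1) needs the product of the errors in estimating $f$ and $\rho$ to be small. It also needs the derivative of the fitted regression to be consistent, which good prediction does not imply.

One way to secure this is through a reverse Poincaré inequality (Chernozhukov et al., 2023, 2026). That approach assumes a bound on a higher derivative of the estimation error, and so excludes tree ensembles. Klyne and Shah (2023) instead *resmooth* an arbitrary fit by convolving it in $x$ with a Gaussian kernel. Similar smoothing is used for saliency maps (Smilkov et al., 2017) and for random forests (Liu et al., 2025).

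Theorem 3 of Klyne and Shah assumes a Lipschitz score, a bound on $f''$ and a bounded regression error with mean square $O(n^{-\alpha})$. It shows that bandwidths $n^{-\gamma}$ with $\alpha/4\le\gamma<\alpha/2$ give a consistent derivative. Their Algorithm 1, however, chooses the bandwidth by cross-validated prediction error, and no guarantee is given for this choice.

It is not clear that one exists. A fast oscillation of small amplitude barely affects prediction, yet it can ruin a derivative. Special criteria have therefore been designed for tuning derivative estimates (Rice, 1986; Müller et al., 1987; Henderson et al., 2015). For splines and kernel ridge regression, one amount of regularisation can suit both a function and its derivatives (Wahba and Wang, 1990; Liu and Li, 2023). Those results use the bias and variance of a specified linear smoother, and no such information is available for an arbitrary fit.

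### 1.1. Our contributions and organisation of the paper

In Section 2 we show that derivative error is observable. Plot cross-validation error against squared bandwidth. Wherever prediction is accurate, the downward slope of this curve estimates the mean squared error of the derivative. No estimate of the score is involved.

Section 3 contains our main result, a necessary and sufficient condition on the candidate bandwidths for the algorithm to succeed with every consistent bounded fit. We also show that any kernel which can be tuned by prediction error has a Fourier transform with Gaussian decay.

In Section 4 we deduce efficient and uniformly valid inference for $\theta$ with a data-driven bandwidth. Section 5 discusses limitations, and the proofs are in the appendix.

### 1.2. Notation

We take $X$ to be real-valued and let $Z$ lie in any measurable space. Write $\xi:=Y-f(X,Z)$ and $q:=\sqrt p$. We use $P$ for expectation over a new observation with fitted functions held fixed, and $P_n$ for the sample average. Set

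$$\|v\|^2:=Pv^2,\qquad \|v\|_*^2:=\mathbb E\int v^2(x,Z)\,dx,$$

with corresponding inner products, so that $\|v\|=\|qv\|_*$.

Let $\tau_yv(x,z):=v(x-y,z)$, let $\varphi_t$ be the $N(0,t)$ density, and put $S_tv:=\int\varphi_t(y)\tau_yv\,dy$. Thus $t$ is the **squared** bandwidth. Dots denote derivatives in $t$, and $W\sim N(0,1)$.

The symbols $o_{\mathcal P}$ and $O_{\mathcal P}$ denote stochastic orders that hold uniformly over a class $\mathcal P$. Constants $C$ depend only on the bound $B$ and the number of folds $K$ introduced below.

## 2. Derivative error and the cross-validation curve

Call a class of distributions $\mathcal P$ *regular* if the following hold for some $B<\infty$.

(i) For each $P\in\mathcal P$, the functions $q(\cdot,z)$ and $f(\cdot,z)$ are locally absolutely continuous on $\mathbb R$. We define $\rho:=2q'/q$ where $q>0$, and $\rho:=0$ elsewhere.

(ii) For each $P\in\mathcal P$, we have $|f|\le B$, $\|f'\|\le B$, $\|\rho\|\le B$ and $\mathbb E(\xi^2\mid X,Z)\le B^2$.

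(iii) As $r\downarrow0$,
$$\omega(r):=\sup_{P\in\mathcal P}\Big[\|\rho\,\mathbf 1_{\{|\rho|>1/r\}}\|+\max_{v\in\{\rho,\,\rho f,\,f'\}}\ \sup_{|y|\le r}\|\tau_y(qv)-qv\|_*\Big]\to0.$$

Condition (iii) serves only for uniformity. It is automatic for a single distribution, because translation is continuous in $L^2$. When the noise variance is bounded above and away from zero, the efficiency bound $P\psi^2$ is finite precisely when $\|f'\|$ and $\|\rho\|$ are.

The conditions allow regression functions with kinks. They also allow Laplace densities, densities proportional to $e^{-x^4}$, and beta densities with both parameters above 2. None of these densities has a Lipschitz score. Under the smoothness conditions of Klyne and Shah, $\omega(r)=O(r)$ (Lemma 8).

For a sufficiently large $C_0\ge1$ depending only on $B$, define

$$\kappa(r):=C_0\Big[\sqrt r+\mathbb E\big\{(1+W^2)\,\omega\big(\sqrt r\,(1+|W|)\big)\big\}\Big].$$

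This function is nondecreasing. As $\omega$ is bounded, $\kappa(r)\to0$ as $r\downarrow0$, and it does so at a polynomial rate if $\omega$ does.

**Proposition 1.** *Let $P$ belong to a regular class. Let $u$ be twice continuously differentiable in $x$, with $|u|\le B$ and with $u',u''$ bounded. Then $e:=u-f$ satisfies $\|\rho e\|\le\kappa(\|e\|)$ and*

$$\Big|P\{(Y-u)u''\}-\|e'\|^2\Big|\le\kappa(\|e\|)\,\big(1+\|e'\|^2\big). \tag{2}$$

*If $f'$ is also locally absolutely continuous with $\|f''\|<\infty$, then*

$$\|e'\|^2+\|e'+\rho e\|^2=2P\{(Y-u)u''\}+2\langle e,f''\rangle+\|\rho e\|^2. \tag{3}$$

The bounds on $u'$ and $u''$ do not enter (2). For an accurate predictor, however rough, the mean of residual times curvature therefore approximates the derivative error.

The proof is a weighted form of the energy identity for the heat equation. Integration by parts similarly produces an observable loss in score matching (Cox, 1985; Hyvärinen, 2005).

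We now apply this to resmoothing. Divide $n$ i.i.d. observations into a fixed number $K$ of equal folds. For each fold, let $g$ be a regression fit that is independent of that fold and satisfies $|g|\le B$. Clipping ensures this bound without increasing the error. We suppress the fold index: each observation is evaluated with the fit for its fold, and squared norms are averaged over folds.

Put $u_t:=S_tg$, $u_0:=g$ and $e_t:=u_t-f$, and define

$$A(t):=\|e_t\|^2,\quad G(t):=\|e_t'\|^2,\quad E(t):=\|e_t'+\rho e_t\|^2,\quad \mathrm{CV}(t):=P_n(Y-u_t)^2.$$

Here $A$ and $E$ are the remainders called $A_f$ and $E_f$ by Klyne and Shah. Since $\dot u_t=u_t''/2$,

$$-\dot A(t)=P\{(Y-u_t)u_t''\},\qquad-\dot{\mathrm{CV}}(t)=P_n\{(Y-u_t)u_t''\}. \tag{4}$$

**Theorem 2.** *Let $P$ belong to a regular class, and let $n\ge2$ and $1/n\le t_1\le1$. There is a random variable $\zeta_n\ge0$ with $\mathbb E\zeta_n\le C\sqrt{\log n/(nt_1)}$ such that, for all $t\in[t_1,1]$,*

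$$\big|\dot{\mathrm{CV}}(t)+G(t)\big|\le\big\{\kappa\big(\sqrt{A(t)}\big)+\zeta_n\big\}\{1+G(t)\}.$$

Thus a large derivative error forces the curve to keep falling, and so cannot occur at its minimum. Only two moments of the noise are used.

## 3. Bandwidth selection

Let $\mathcal T_n=\{t_1<\dots<t_L\}$ be a deterministic set of positive squared bandwidths. It may depend on $n$, and we choose units so that $t_L=1$. Fix a tolerance $\mathrm{tol}\ge0$. Let $\mathrm{se}(s,t)$ be the empirical standard deviation of $(Y-u_t)^2-(Y-u_s)^2$, divided by $\sqrt n$. Algorithm 1 of Klyne and Shah is as follows.

1. Let $t_*$ minimise $\mathrm{CV}$ over $\mathcal T_n\cup\{0\}$.
2. Let $\hat t$ be the largest $t\in\mathcal T_n$ with $t\ge t_*$ and $\mathrm{CV}(t)\le\mathrm{CV}(t_*)+\mathrm{tol}\cdot\mathrm{se}(t_*,t)$. If there is none, set $\hat t:=t_1$.

### 3.1. Theoretical results

We measure the spacing of the grid by

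$$M_n:=\max_{j<L}\Big(\frac{t_{j+1}}{t_j}-1\Big)\log\frac1{t_j}.$$

**Theorem 3.** *Consider the conditions*

$$\text{(G1)}\ \ t_1\to0,\qquad\text{(G2)}\ \ \frac{nt_1}{\log n}\to\infty,\qquad\text{(G3)}\ \ M_n=O(1).$$

*(a) If all three hold, then $G(\hat t)$ and $E(\hat t)$ are $o_{\mathcal P}(1)$ for every regular $\mathcal P$ and every regression method with $A(0)=o_{\mathcal P}(1)$.*

*(b) If any one fails, there are a distribution and deterministic fits with $|g|\le2$ and $A(0)\to0$ for which neither $G(\hat t)$ nor $E(\hat t)$ tends to zero in probability. One may take $X$ and $\xi$ standard Gaussian, and $f=0$ or $f=\sin x$.*

Part (a) assumes no rate of convergence for the fit. A grid satisfying all three conditions is

$$\mathcal T_n^\circ:=\{e^{-j/\log n}:j=0,1,\dots\}\cap[\,n^{-1}\log^2n,\,1\,],$$

which has $O(\log^2n)$ points.

Condition (G2) shows that adding very small candidates can do harm, whatever the tolerance. The counterexample has $A(0)\le n^{-1+\epsilon}$ for arbitrarily small $\epsilon>0$, so a very accurate fit offers no protection.

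Condition (G3) excludes the geometric grids suggested by Klyne and Shah, for which $M_n\asymp\log(1/t_1)$. The next result, which implies part (a), bounds the cost of such grids.

**Proposition 4.** *Let $\mathcal P$ be regular, and let $A(0)=O_{\mathcal P}(\delta_n^2)$ with $\delta_n\to0$. Assume (G1), (G2) and $\max_jt_{j+1}/t_j=O(1)$. With $r_n:=\delta_n+\sqrt{t_1}+n^{-1/5}$,*

$$G(\hat t)+E(\hat t)=O_{\mathcal P}\Big((1+M_n)\Big\{\kappa(r_n^{1/5})+\sqrt{\tfrac{\log n}{nt_1}}\Big\}\Big), \tag{5}$$

$$\sqrt{A(\hat t)}\le\sqrt{A(0)}+O_{\mathcal P}\big(\sqrt{t_1}+\sqrt{L/n}\big). \tag{6}$$

By (6), resmoothing over $\mathcal T_n^\circ$ adds at most $O_{\mathcal P}(\log n/\sqrt n)$ to the root mean squared error. By (5), a geometric grid is adequate when $\omega$, $\delta_n$, $t_1$ and $1/(nt_1)$ all decay polynomially.

### 3.2. Choice of kernel

The argument above used the heat equation, and one may wonder whether this is just a convenience. Let $\chi$ be a symmetric probability density of bounded variation with finite variance. Write $\hat\chi$ for its characteristic function and $g^h:=\int\chi(y)\tau_{hy}g\,dy$.

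Say that $\chi$ is *tunable by prediction* if the following holds for every distribution satisfying (i) and (ii). Whenever $g_n$ is uniformly bounded, $\|g_n-f\|\to0$, and $h_n$ minimises $\|g_n^h-f\|$ over $h\in(0,1]$, we have $\|(g_n^{h_n})'-f'\|\to0$.

**Theorem 5.** *The Gaussian kernel is tunable by prediction. Conversely, if $\chi$ is tunable by prediction, then $\int\hat\chi(y)^2e^{cy^2}dy<\infty$ for some $c>0$. In particular, $\chi$ agrees almost everywhere with an entire function, and cannot have compact support.*

This rules out the Epanechnikov, Laplace and logistic kernels. It also rules out the uniform kernel, whose derivative estimate is the central difference of the fit. No sampling error is involved in these failures.

## 4. Average partial effect estimation

For each fold, let $\hat\rho$ be a score estimate, with the pair $(g,\hat\rho)$ independent of that fold. Set $A_\rho:=\|\hat\rho-\rho\|^2$. Let $\hat\theta$ and $\hat\Sigma$ be the sample mean and variance of

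$$u_{\hat t}'(X_i,Z_i)-\hat\rho(X_i,Z_i)\{Y_i-u_{\hat t}(X_i,Z_i)\}. \tag{7}$$

In the *pooled* version, a single $\hat t$ is chosen from all the data, as in Section 3. In the *swapped* version, each fold is cut in half, and the bandwidth used on one half is selected on the other. Swapping requires no further model fitting.

**Theorem 6.** *Let $\mathcal P$ be regular, with $\psi^2$ uniformly integrable over $\mathcal P$ and $\inf_{\mathcal P}P\psi^2>0$. Suppose that $A(0)=o_{\mathcal P}(1)$ and*

$$\{A(0)+t_1+L/n\}\,A_\rho=o_{\mathcal P}(n^{-1}). \tag{8}$$

*Assume one of the following.*

*(a) The swapped version is used, and (G1)–(G3) hold.*

*(b) The pooled version is used, $\max_jt_{j+1}/t_j=O(1)$ and $L=O(\log^2n)$. For some $a>0$, we have $\omega(r)=O(r^a)$, $A(0)=O_{\mathcal P}(n^{-a})$ and $n^{-1+a}\le t_1\le n^{-a}$.*

*Then $\hat\theta-\theta=P_n\psi+o_{\mathcal P}(n^{-1/2})$ and $\hat\Sigma=P\psi^2+o_{\mathcal P}(1)$. Consequently, with $\Phi$ the standard Gaussian distribution function,*

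$$\sup_{P\in\mathcal P}\sup_{y\in\mathbb R}\Big|\mathbb P_P\big\{\sqrt n\,\hat\Sigma^{-1/2}(\hat\theta-\theta)\le y\big\}-\Phi(y)\Big|\to0.$$

For $\mathcal T_n^\circ$, condition (8) is the usual product condition on the *unsmoothed* fit, together with $A_\rho=o_{\mathcal P}(1/\log^2n)$. Part (a) therefore removes the assumption on the estimated derivative without adding smoothness beyond that needed for a finite efficiency bound. Part (b) covers the original procedure, geometric grid included, under the original smoothness conditions and a suitable smallest bandwidth.

The grid conditions affect inference as well. Take the counterexample for (G3) in Appendix B.2 with $\hat\rho=\rho$. The summands (7) then acquire an extra term, uncorrelated with $\psi$, which raises the asymptotic variance by $1/2$.

## 5. Discussion

Under Gaussian resmoothing, prediction error falls at a rate given by the derivative error. This is why a criterion that ignores derivatives can tune them, and Theorem 3 identifies the grids for which it always does. Theorem 2 also supplies a diagnostic: $P_n\{(Y-u_{\hat t})u_{\hat t}''\}$ estimates the derivative error actually incurred.

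We have assumed a bounded regression function, a bounded conditional variance and exact computation of the convolution. We have not optimised the rate in (5), or studied finite-sample performance numerically. We do not know whether the pooled estimator is efficient under the weaker conditions of Theorem 6(a).

## Appendix A. Proofs in Section 2

We treat folds in the same way throughout. Appending an independent uniform fold label to $Z$ changes neither $B$ nor $\omega$, and it turns the $K$ fits into one function. Deterministic statements therefore need only be proved for a single fit.

Stochastic bounds are obtained within each fold, conditionally on its fit, and then added. This suffices because a squared norm for one fold is at most $K$ times the average. No independence between the fits is used.

Note that $q'=q\rho/2$ almost everywhere, and that $|u_t^{(k)}|\le Ct^{-k/2}$ for $k\le4$.

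Put $D:=q(g-f)$ and $\delta:=\|D\|_*=\sqrt{A(0)}$. By Plancherel's theorem in $x$, there is a measure $\mu$ on $[0,\infty)$ of mass $\delta^2$, describing the squared frequencies of $D$, such that

$$\|(S_tD)^{(k)}\|_*^2=\int\lambda^ke^{-t\lambda}\,d\mu(\lambda).$$

We write $F(t):=\int\lambda e^{-t\lambda}d\mu(\lambda)$. This function is nonincreasing, and Lemma 7 compares it with $G(t)$.

### A.1. Proof of Proposition 1

Suppose that $w$ is locally absolutely continuous in $x$, and that $w$, $w'$ and $\rho w$ are $P$-integrable. For almost every $z$, both $pw$ and its derivative are then integrable on $\mathbb R$. Hence

$$P(w'+\rho w)=0. \tag{9}$$

Let $s:=\|e\|$. If this is zero, use any $s>0$ below and let $s\downarrow0$. Splitting according to whether $|\rho|\le s^{-1/2}$ gives

$$\|\rho e\|\le\sqrt s+2B\omega(\sqrt s)\le\kappa(s). \tag{10}$$

Applying (9) to $w=eu'$, we obtain

$$P\{(Y-u)u''\}=-\langle e,u''\rangle=\|e'\|^2+\langle e',f'\rangle+\langle\rho e,e'+f'\rangle.$$

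Let $v:=qf'$. Since $qe'=(qe)'-q\rho e/2$, integration by parts gives

$$\langle e',f'\rangle=\langle qe',v-S_sv\rangle_*-\langle qe,(S_sv)'\rangle_*-\tfrac12\langle q\rho e,S_sv\rangle_*.$$

The three terms are bounded in absolute value by $\|e'\|\,\mathbb E\omega(\sqrt s|W|)$, $B\sqrt s$ and $B\|\rho e\|/2$. Also $|\langle\rho e,e'+f'\rangle|\le\|\rho e\|(\|e'\|+B)$. With the first inequality in (10), this proves (2).

For (3), apply (9) to $w=ee'$. This gives $P\{(Y-u)u''\}=\langle e'+\rho e,e'\rangle-\langle e,f''\rangle$. Now use

$$2\langle e'+\rho e,e'\rangle=\|e'+\rho e\|^2+\|e'\|^2-\|\rho e\|^2.\qquad\square$$

### A.2. Proof of Theorem 2

Let $V:=\dot{\mathrm{CV}}-\dot A$ and $\Lambda:=2\log n/t_1\ge1/t_1$. Lemma 7(b) gives $1+F\le C(1+G)$ on $(0,1]$. By (2) and (4), it therefore suffices to show that

$$\sqrt n\,\mathbb E\sup_{t_1\le t\le1}\frac{|V(t)|}{1+F(t)}\le C\sqrt\Lambda. \tag{11}$$

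We have $V=(P_n-P)\{(u_t-Y)u_t''\}$ and $2\dot V=(P_n-P)\{(u_t'')^2+(u_t-Y)u_t^{(4)}\}$. Bounding the variances gives

$$\sqrt n\,\mathbb E|V(t)|\le C\|u_t''\|,\qquad\sqrt n\,\mathbb E|\dot V(t)|\le C\big(t^{-1}\|u_t''\|+\|u_t^{(4)}\|\big).$$

For $j\ge0$, set $\lambda_j:=2^{-j}\Lambda$ and $F_j(t):=\int_{(\lambda_j/2,\lambda_j]}\lambda e^{-t\lambda}d\mu$. If $\lambda>\Lambda$, $t\ge t_1$ and $k\in\{2,4\}$, then

$$\lambda^ke^{-t\lambda}\le Ct^{-k}e^{-t\lambda/2}\le Ct^{-k}/n\le Ct^{1-k}.$$

Lemma 7(a) therefore yields

$$\|u_t^{(k)}\|\le\sum_j\lambda_j^{(k-1)/2}\sqrt{F_j(t)}+Ct^{(1-k)/2},\qquad k=2,4.$$

Each $F_j$ is at most $F$. Separating the terms with $\lambda_j<1/t$ in the second bound below, we obtain

$$\sqrt n\,\mathbb E|V|\le C\sqrt{\Lambda(1+F)},\qquad\sqrt n\,\mathbb E|\dot V|\le C\sum_j\lambda_j^{3/2}\sqrt{F_j}+Ct^{-3/2}(1+F). \tag{12}$$

The supremum in (11) is at most

$$\frac{|V(1)|}{1+F(1)}+\int_{t_1}^1\frac{|V|\,|\dot F|}{(1+F)^2}\,dt+\int_{t_1}^1\frac{|\dot V|}{1+F}\,dt.$$

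Since $F$ is monotone, $\int|\dot F|(1+F)^{-3/2}dt\le2$. By (12), the first two terms thus contribute at most $C\sqrt\Lambda$ to (11).

For the third term, the inequality $-\dot F_j\ge\lambda_jF_j/2$ implies

$$\int_{t_1}^1\frac{\sqrt{F_j}}{1+F_j}\,dt\le\frac2{\lambda_j}\int_0^\infty\frac{dy}{\sqrt y\,(1+y)}=\frac{2\pi}{\lambda_j}.$$

Its contribution is therefore at most $C\sum_j\sqrt{\lambda_j}+Ct_1^{-1/2}\le C\sqrt\Lambda$. $\square$

### A.3. Auxiliary lemmas

The first lemma is a commutator estimate in the manner of Friedrichs (1944), applied to multiplication by $\sqrt p$.

**Lemma 7.** *For $P$ in a regular class and $0<t\le1$, the following hold.*

*(a) We have $\|qe_t-S_tD\|_*\le C\sqrt t$, and $\|qu_t^{(k)}-(S_tD)^{(k)}\|_*\le Ct^{(1-k)/2}$ for $k=2,4$. In particular, $\sqrt{A(t)}\le\delta+C\sqrt t$ and $A$ is continuous at zero.*

*(b) We have $|\sqrt{G(t)}-\sqrt{F(t)}|\le\kappa(\delta\vee t)$.*

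*Proof.* For $0\le k\le4$,

$$qu_t^{(k)}-\{S_t(qg)\}^{(k)}=\int\varphi_t^{(k)}(y)\,\tau_y\{g(\tau_{-y}q-q)\}\,dy. \tag{13}$$

Since $\|\tau_{-y}q-q\|_*\le|y|\,\|q'\|_*$, this has norm at most $Ct^{(1-k)/2}$.

Next, $\|(qf)'\|_*\le C$. It follows that $\|S_t(qf)-qf\|_*\le C\sqrt t$, and that $\|\{S_t(qf)\}^{(k)}\|_*\le Ct^{(1-k)/2}$ for $k\ge1$. As $qg=D+qf$, part (a) follows.

For (b), write $\tau_{-y}q-q=yq'+R_y$, where $\|R_y\|_*\le|y|\omega(|y|)$. The function $-y\varphi_t'(y)=y^2\varphi_t(y)/t$ is a probability density. Thus (13) with $k=1$ gives

$$\begin{aligned}qe_t'-(S_tD)'={}&\int\varphi_t'(y)\,\tau_y(gR_y)\,dy+\int y\varphi_t'(y)\{\tau_y(fq')-fq'\}\,dy\\&+\int y\varphi_t'(y)\,\tau_y\{(g-f)q'\}\,dy+\big[S_t\{(qf)'\}-(qf)'\big].\end{aligned}$$

The first two terms together have norm at most $(B+1)\mathbb E\{W^2\omega(\sqrt t|W|)\}$. The last has norm at most $2\mathbb E\omega(\sqrt t|W|)$. The third has norm at most $\|\rho(g-f)\|$, which is at most $\sqrt\delta+2B\omega(\sqrt\delta)$ as in (10). $\square$

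**Lemma 8.** *Suppose that $f$, $\rho'$ and the conditional variance are uniformly bounded over $\mathcal P$. Suppose also that $p(\cdot\mid z)$ is positive and twice continuously differentiable, and that $\sup_{\mathcal P}\mathbb E\sup_x|f''(x,Z)|^2<\infty$. Then $\mathcal P$ is regular and $\omega(r)=O(r)$.*

*Proof.* Theorem 4 of Klyne and Shah (2023) states that $|\rho'|\le c$ implies $\mathbb E(\rho^{2k}\mid Z)\le c^k(2k-1)!!$. Landau's inequality gives $f'^2\le4\sup_x|f|\,\sup_x|f''|$. Hence $\rho^2$, $f'$, $\rho f'$ and $f''$ are uniformly bounded in $L^2(P)$.

It follows that $(qv)'=q(v'+\rho v/2)$ is uniformly bounded in $\|\cdot\|_*$ for each $v$ in (iii), so the translation terms are $O(r)$. Finally, $\|\rho\mathbf 1_{\{|\rho|>1/r\}}\|\le r\|\rho^2\|$. $\square$

## Appendix B. Proofs in Section 3

### B.1. Proof of Proposition 4

*Prediction error.* Let $m_t:=e_t^2-2\xi e_t$ and $U(t):=(P_n-P)m_t$, so that $\mathrm{CV}=P_n\xi^2+A+U$. We have $|m_t|\le2(B+|\xi|)|e_t|$, and hence $Pm_t^2\le CA(t)$. Summing second moments over the grid, with $0/0:=0$, gives

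$$\eta:=\max_{t\in\mathcal T_n\cup\{0\}}\frac{|U(t)|+(P_nm_t^2/n)^{1/2}}{\sqrt{A(t)}}=O_{\mathcal P}\big(\sqrt{L/n}\big).$$

The inequality $\mathrm{CV}(t_*)\le\mathrm{CV}(0)$ implies $A(t_*)-\delta^2\le\eta\{\sqrt{A(t_*)}+\delta\}$. Thus $\sqrt{A(t_*)}\le\delta+\eta$.

If $\hat t$ passes the test in step 2, the same argument gives $\sqrt{A(\hat t)}\le\sqrt{A(t_*)}+(1+\mathrm{tol})\eta$. Otherwise $\hat t=t_1$, and Lemma 7(a) applies. This proves (6).

We also need a bound that does not involve $L$. Both $U(0)$ and $U(1)$ are $O_{\mathcal P}(n^{-1/2})$, and $\mathbb E|\dot U(t)|\le C/(t\sqrt n)$. Integrating gives $\sup_{[t_1,1]}|U|=O_{\mathcal P}(\log n/\sqrt n)$.

The standard errors are simultaneously $O_{\mathcal P}(n^{-1/2})$. So either $\hat t=t_1$ or $A(\hat t)\le\delta^2+O_{\mathcal P}(\log n/\sqrt n)$. In both cases,

$$\sqrt{A(\hat t)}=O_{\mathcal P}(r_n). \tag{14}$$

*Derivative error.* Let $R$ bound the ratios $t_{j+1}/t_j$. Put $\bar t:=\sqrt{r_n}$ and $\kappa_n:=\kappa(r_n^{1/5})\ge r_n^{1/10}$, and take $n$ large enough that $R\bar t<1$.

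With probability tending to one, uniformly over $\mathcal P$, we have $\kappa_n+\zeta_n\le1/2$ and

$$\max\Big\{\sqrt{A(\hat t)},\ R\bar t,\ \sup_{0\le t\le R\bar t}\sqrt{A(t)}\Big\}\le r_n^{1/5}.$$

We work on this event. Since $E(\hat t)\le2G(\hat t)+2\kappa_n^2$, it suffices to bound $G(\hat t)$.

First suppose that $\hat t>\bar t$. By (14), $|\dot A(\hat t)|\le C\sqrt{A(\hat t)}/\bar t=O_{\mathcal P}(\sqrt{r_n})$. Then (2) gives $G(\hat t)\le2|\dot A(\hat t)|+2\kappa_n=O_{\mathcal P}(\kappa_n)$.

Now suppose that $\hat t\le\bar t$. By Lemma 7(b) and the monotonicity of $F$,

$$G(\hat t)\le2F(t_*\vee t_1)+2\kappa_n^2,$$

so it remains to bound $F(t_*\vee t_1)$. Lemma 7(b), combined with Proposition 1 and with Theorem 2 respectively, gives

$$-\dot A\ge\frac F4-2\kappa_n\ \text{ on }(0,R\bar t\,],\qquad-\dot{\mathrm{CV}}\ge\frac F4-2\kappa_n-\zeta_n\ \text{ on }[t_1,R\bar t\,]. \tag{15}$$

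*Case $t_*=t_j$.* Here $j<L$, $t_{j+1}\le R\bar t$ and $\mathrm{CV}(t_{j+1})\ge\mathrm{CV}(t_j)$. Let $\Delta:=t_{j+1}-t_j$, and let $\bar F$ be the average of $F$ over $[t_j,t_{j+1}]$. Integrating (15) gives $\bar F\le8\kappa_n+4\zeta_n$. Since $(1-e^{-y})/y\ge1/(1+y)$,

$$\bar F\ge\int\frac{\lambda e^{-t_j\lambda}}{1+\Delta\lambda}\,d\mu(\lambda).$$

For $\lambda\le2\log(1/t_j)/t_j$ we have $\Delta\lambda\le2M_n$. For larger $\lambda$ we have $\lambda e^{-t_j\lambda}\le t_j^{-1}e^{-t_j\lambda/2}\le1$. Therefore

$$F(t_j)\le(1+2M_n)(8\kappa_n+4\zeta_n)+\delta^2.$$

*Case $t_*=0$.* Now let $\bar F$ be the average of $F$ over $(0,t_1]$, so that $F(t_1)\le\bar F$. We have

$$\|S_{t_1}D-D\|_*^2=\int(1-e^{-t_1\lambda/2})^2d\mu\le\int(1-e^{-t_1\lambda})\,d\mu=t_1\bar F.$$

By Lemma 7(a), $\|u_{t_1}-g\|\le C\sqrt{t_1}(1+\bar F)$. Moreover, $P(m_{t_1}-m_0)^2\le C\|u_{t_1}-g\|^2$. Using (15) and then $\mathrm{CV}(t_1)\ge\mathrm{CV}(0)$, we obtain

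$$t_1\Big(\frac{\bar F}4-2\kappa_n\Big)\le A(0)-A(t_1)\le U(t_1)-U(0)=O_{\mathcal P}\big(\sqrt{t_1/n}\big)(1+\bar F).$$

As $nt_1\to\infty$, this gives $\bar F=O_{\mathcal P}\{\kappa_n+(nt_1)^{-1/2}\}$. In every case, (5) follows. $\square$

### B.2. Proof of Theorem 3

For (a), note that (G3) bounds the ratios, because $t_{j+1}/t_j\le\max(e,1+M_n)$. Also, $A(0)=o_{\mathcal P}(1)$ implies $A(0)=O_{\mathcal P}(\delta_n^2)$ for some $\delta_n\to0$. Now apply (5).

For (b), let $X,\xi\sim N(0,1)$ and $Z\sim U[0,2\pi]$ be independent. Then $\rho=-x$, and (9) with $w=\rho e_t^2$ gives $E=G+A$. It therefore suffices to show that $G(\hat t)$ fails to vanish along some subsequence.

*Failure of (G1).* Take $g=f=\sin x$. Then $G(\hat t)\ge(1-e^{-t_1/2})^2\,\mathbb E\cos^2X$.

*Failure of (G2).* Along a subsequence, $nt_1\le M\log n$ for some constant $M$. Fix $\epsilon\in(0,1)$, and set

$$\nu^2:=\epsilon n/M,\qquad\beta_t:=e^{-(t-t_1)\nu^2/2},\qquad c(x,z):=\cos(\nu x+z).$$

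Take $f=0$ and $g=\beta_0c/\sqrt n$. Then $u_t=\beta_tc/\sqrt n$, $A(0)\le n^{-1+\epsilon}$ and $G(t_1)=\epsilon/(2M)$. We show that $\hat t=t_1$ with probability bounded away from zero.

Let $N:=\sqrt nP_n(\xi c)$, which converges in distribution to $N(0,1/2)$. For $s<t$,

$$m_t-m_s=n^{-1/2}(\beta_s-\beta_t)\{2\xi c-n^{-1/2}(\beta_s+\beta_t)c^2\}. \tag{16}$$

With probability tending to one, the term in braces has empirical standard deviation at most 2 for all $s<t$. On this event,

$$\mathrm{CV}(t)-\mathrm{CV}(s)-\mathrm{tol}\cdot\mathrm{se}(s,t)\ge2n^{-1}(\beta_s-\beta_t)(N-\beta_s-\mathrm{tol}).$$

Passing to a further subsequence, either $\beta_0$ is bounded or $\beta_0\to\infty$.

- If $\beta_0$ is bounded, consider the event $N>\beta_0+\mathrm{tol}$. There $t_*=0$ and every candidate is rejected, so $\hat t=t_1$.
- If $\beta_0\to\infty$, then (16) and $P_nc^2\to1/2$ show that $\mathrm{CV}(0)>\mathrm{CV}(t_1)$ with probability tending to one. On the event $N>1+\mathrm{tol}$ we then have $\hat t=t_*=t_1$.

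Both events have probability bounded away from zero.

*Failure of (G3).* We may assume (G2), and that $M_n\to\infty$ along a subsequence. Let the maximum defining $M_n$ be attained at $s=t_j$, and put $\ell:=\log(1/s)$. Since $M_n\le\ell/s$, we have $s\to0$. Set

$$\nu^2:=\frac{\ell}{2s},\qquad\gamma:=M_n^{-1/2}+n^{-1/4},\qquad b_t:=\frac{e^{-(t-s)\nu^2/2}}{\nu},\qquad\alpha_t:=1-(1-\gamma)e^{-t/2}.$$

By (G2), $\nu^2=o(n)$. Take $f=\sin x$ and $g=(1-\gamma)\sin x+b_0\cos(\nu x+z)$. Then

$$e_t=-\alpha_t\sin x+b_t\cos(\nu x+z).$$

As $b_0^2=2\sqrt s/\ell$, we have $A(0)\to0$. For large $n$ and $t\in[0,1]$, we have $\gamma\le\alpha_t\le1$, $b_t\le1$ and $1/4\le\dot\alpha_t\le1/2$.

With $\sigma^2:=\mathbb E\sin^2X$,

$$\mathrm{CV}(t)=P_n\xi^2+\sigma^2\alpha_t^2+b_t^2/2+Q(\alpha_t,b_t),$$

where $Q$ is a quadratic polynomial with coefficients of order $O_P(n^{-1/2})$. Hence some $\eta=O_P(n^{-1/2})$ bounds both partial derivatives of $Q$ on $[0,1]^2$ and satisfies, for all $t$,

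$$\mathrm{tol}\cdot\mathrm{se}(s,t)\le\eta\,(|\alpha_t-\alpha_s|+|b_t-b_s|).$$

Both $\eta\nu$ and $\eta/\gamma$ tend to zero in probability. The next two displays therefore hold with probability tending to one.

On $[0,s]$ we have $\nu b_t\ge1$, so

$$\dot{\mathrm{CV}}(t)\le\gamma+s+\eta-\tfrac12\nu^2b_t^2(1-\eta\nu)<0.$$

For $t\ge t_{j+1}$ we have $\alpha_t-\alpha_s\ge(t-s)/4\ge M_n/(8\nu^2)$, so

$$\begin{aligned}\mathrm{CV}(t)-\mathrm{CV}(s)-\mathrm{tol}\cdot\mathrm{se}(s,t)&\ge2(\sigma^2\gamma-\eta)(\alpha_t-\alpha_s)-\frac1{2\nu^2}-\frac{2\eta}\nu\\&\ge\nu^{-2}\big(\sigma^2\gamma M_n/8-1\big)>0.\end{aligned}$$

Thus $\hat t=t_*=s$, while $G(s)\ge\nu^2b_s^2/2=1/2$. $\square$

In this last example, $e_s'+\rho e_s=-\sin(\nu x+z)+o(1)$ in $L^2(P)$. This is the extra term mentioned after Theorem 6.

### B.3. Proof of Theorem 5

For the Gaussian kernel, a minimiser $t$ satisfies $A(t)\le A(0)=\delta^2$, by continuity at zero. Either $\dot A(t)=0$, or $t=1$ and $|\dot A(t)|\le C\delta$. In both cases (2) gives $G(t)\to0$ as $\delta\to0$.

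For the converse, let $f=\sin x$ and $Z=(Z_1,Z_2)$. Take $X,\xi\sim N(0,1)$, $Z_1\sim U[0,2\pi]$, and $Z_2$ with density $y^{-2}$ on $[1,\infty)$, all independent. Suppose that $\chi$ is tunable. Then there is $\gamma\in(0,1/2)$ such that, whenever $|g|\le2$ and $\|g-f\|\le2\gamma$, every minimiser $h$ has $\|(g^h)'-f'\|\le1$.

For $\beta\ge1$ and $\eta>0$ with $\beta\eta^2\le\gamma^2$, one such function is

$$g=(1-\gamma)\sin x+\eta\sqrt{2\beta}\,\cos(z_2x/\eta+z_1).$$

Define $m(s):=\mathbb E\hat\chi(sZ_2)^2$, which equals $s\int_s^\infty\hat\chi(y)^2y^{-2}dy$ for $s>0$. This function is continuous, with $m(0)=1$ and $m(1)<1$. With $\sigma^2:=\mathbb E\sin^2X$, averaging over $Z_1$ gives

$$\|g^h-f\|^2=\sigma^2\gamma^2+\eta^2\{w(h)+\beta m(h/\eta)\},\qquad\|(g^h)'-f'\|^2\ge\beta m(h/\eta),$$

where $w(h):=\sigma^2\eta^{-2}[\{1-(1-\gamma)\hat\chi(h)\}^2-\gamma^2]$. Since $1-\hat\chi(h)\asymp h^2$ on $[0,1]$, we have

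$$c_1(h/\eta)^2\le w(h)\le c_2(h/\eta)^2,$$

with $c_1,c_2>0$ depending only on $\chi$ and $\gamma$.

Let $\Psi(\beta):=\min_{0\le h\le1}\{w(h)+\beta m(h/\eta)\}$, and fix $\beta_0\ge1$ with $\beta_0\{1-m(1)\}>c_2$. For $\beta_0\le\beta\le\gamma^2/\eta^2$, the choice $h=\eta$ is strictly better than $h=0$. The minimum is thus attained at some $h_\beta>0$, and our choice of $\gamma$ gives $\beta m(h_\beta/\eta)\le1$. Using $h_\beta$ as a candidate in $\Psi(2\beta)$ yields

$$\Psi(2\beta)\le\Psi(\beta)+1.$$

Given an integer $N\ge1$, put $\beta:=2^N\beta_0$ and $\eta:=\gamma/\sqrt\beta$. Iterating the last inequality gives $\Psi(\beta)\le\beta_0+N$. Hence $s_N:=h_\beta/\eta$ satisfies $s_N\le c_3\sqrt N$ and $m(s_N)\le2^{-N}$, with $c_3$ independent of $N$.

Continuity of $m$ at zero implies that $s_N\ge s_0$ for some $s_0>0$ and all $N$. Therefore

$$\int_{c_3\sqrt N}^\infty\hat\chi(y)^2y^{-2}\,dy\le2^{-N}/s_0.$$

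Summing over the intervals $[c_3\sqrt N,c_3\sqrt{N+1}]$ proves the integrability claim for $0<c<c_3^{-2}\log2$. By the Cauchy–Schwarz inequality, $\int|\hat\chi(y)|e^{r|y|}dy<\infty$ for every $r$. Fourier inversion then extends $\chi$ to an entire function. $\square$

## Appendix C. Proof of Theorem 6

Put $w_t:=e_t'+\rho e_t$. Then $Pw_t=0$ by (9), and $Pw_t^2=E(t)$. The summand (7) equals $\theta+\psi+d$, where

$$d=w_{\hat t}+(\hat\rho-\rho)e_{\hat t}-(\hat\rho-\rho)\xi.$$

Let $P_I$ denote the average over a half-fold in case (a), and over a fold in case (b). We show that each of the three terms $\phi$ of $d$ satisfies

$$n(P_I\phi)^2+P_I\phi^2=o_{\mathcal P}(1). \tag{17}$$

Consider first $\phi=w_{\hat t}$. In case (a), the pair $(g,\hat t)$ is independent of the half-fold. The left side of (17) is therefore $O_{\mathcal P}(E(\hat t))$. This vanishes by Theorem 3(a), applied to the other half-fold.

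In case (b), summing over the grid gives

$$\max_{t\in\mathcal T_n}\frac{n(P_Iw_t)^2+P_Iw_t^2}{E(t)}=O_{\mathcal P}(L).$$

Here $M_n=O(\log n)$, so (5) gives $E(\hat t)=O_{\mathcal P}(n^{-c})$ for some $c>0$. Thus $LE(\hat t)=o_{\mathcal P}(1)$, and (17) holds again.

For the second term, $P_I(\hat\rho-\rho)^2=O_{\mathcal P}(A_\rho)$, and $A_\rho=o_{\mathcal P}(1)$ by (8). We also have

$$P_Ie_{\hat t}^2=O_{\mathcal P}\{A(\hat t)+L/n\}.$$

In case (a) this is Markov's inequality. In case (b) it follows from $\max_t|(P_I-P)e_t^2|/\sqrt{A(t)}=O_{\mathcal P}(\sqrt{L/n})$, with $P$ here applied to the fit for the fold. The Cauchy–Schwarz inequality, (6), (8) and $|e_{\hat t}|\le2B$ now give (17).

The third term has conditional mean zero and conditional second moment at most $CA_\rho$. It therefore satisfies (17) as well.

Adding over the finitely many blocks gives $P_nd=o_{\mathcal P}(n^{-1/2})$ and $P_nd^2=o_{\mathcal P}(1)$. The first of these is the claimed expansion. The second shows that $\hat\Sigma^{1/2}$ differs from the empirical standard deviation of $\psi$ by $o_{\mathcal P}(1)$.

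Along any sequence of distributions in $\mathcal P$, uniform integrability gives the weak law for $P_n\psi^2$ and the Lindeberg condition for $\sqrt nP_n\psi$. The remaining conclusions follow from Slutsky's lemma and the continuity of $\Phi$. $\square$
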